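\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pmtn}{\text{pmtn}}

\begin{document}

\title{Preemptive Scheduling of Equal-Length Jobs on Parallel Machines\\
to Maximize Throughput:\\
Strong NP-Hardness and ETH-Tight Quasi-Polynomial Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ jobs with integer release times, deadlines and lengths, to be scheduled with preemption and migration on identical machines whose number is part of the input. The objective is the total weight of the completed jobs. For jobs of length at most $p$ we give an exact algorithm with running time $n^{O(p\log n)}$. Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to an absolute constant factor for every fixed $p\ge 3$, even if all jobs have length exactly $p$ and weight $1$. So, under ETH, the problem $(P|r_j;p_j{=}p;\pmtn|\sum U_j)$ is neither polynomial nor NP-hard for any fixed $p\ge3$, whereas $p\le2$ reduces to matching. When $p$ is part of the input, we show that the problem is strongly NP-hard. This answers a question asked in 2002 by Baptiste, Chrobak, D\"urr, Jawor and Vakhania.
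\end{abstract}

\section{Introduction}

This paper is about the following problem. There are $m$ identical machines and $n$ jobs. Job $j$ has an integer release time $r_j$, deadline $d_j$, length $p_j\ge1$ and weight $w_j\ge0$. A job may be interrupted and later resumed on any machine, but it never runs on two machines at once. We want to maximize the \emph{weighted throughput}, the total weight of the jobs that are fully executed between their release times and deadlines. Our main concern is the case when all jobs have the same length $p$, written $(P|r_j;p_j{=}p;\pmtn|\sum w_jU_j)$ in Graham's notation.

On one machine this case is polynomial. Baptiste~\cite{Bap99} solved it in time $O(n^{10})$, and Baptiste, Chrobak, D\"urr, Jawor and Vakhania~\cite{BCD} in time $O(n^4)$. The latter algorithm removes the least urgent job from an earliest-deadline schedule, which then falls apart into independent blocks. Its authors observed that earliest-deadline schedules no longer suffice on two machines, already for $p=3$. They asked whether the unweighted problem $(P|r_j;p_j{=}p;\pmtn|\sum U_j)$ can be solved in polynomial time. A recent survey~\cite{VWRP} still lists the question as open.

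We answer it, and we determine how the complexity depends on $p$. Throughout, $m$ is part of the input.
\begin{itemize}
\item For arbitrary weights and integer lengths at most $p$, an optimal schedule can be computed in time $n^{O(p\log n)}$ (Theorem~\ref{thm:alg}).
\item Under ETH, there is an absolute constant $\varepsilon>0$ such that for no fixed $p\ge3$ can the unweighted equal-length problem be solved in time $O(n^{\varepsilon p\log n})$. Polynomial time for a fixed $p\ge 3$ is already excluded by the weaker assumption $\mathrm{FPT}\ne\mathrm{W[1]}$ (Theorem~\ref{thm:hard}).
\item If $p$ is part of the input, the unweighted equal-length problem is strongly NP-hard (also Theorem~\ref{thm:hard}).
\end{itemize}
The threshold $p=3$ is sharp, because a standard matching gadget handles $p\le2$. Under ETH no NP-hard problem has a quasi-polynomial algorithm. Under that hypothesis, therefore, completing as many jobs of length $3$ as possible is neither polynomial nor NP-hard.

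\begin{figure}[htbp]
\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}\hline
$1|r_j;p_j{=}p;\pmtn|\sum w_jU_j$ & $O(n^4)$ \cite{BCD}\\
$P2|r_j;\pmtn|\sum U_j$ & NP-hard \cite{DLW}\\
$P|p_j{=}p;\pmtn|\sum U_j$ & polynomial \cite{BBKT}\\
$P|p_j{=}p;\pmtn|\sum w_jU_j$ & NP-hard \cite{BK}\\
$P|r_j;p_j{=}p|\sum U_j$ & NP-hard; polynomial for fixed $p$ \cite{HM}\\ \hline
$P|r_j;p_j{\le}p;\pmtn|\sum w_jU_j$ & $n^{O(p\log n)}$ [this paper]\\
$P|r_j;p_j{=}p;\pmtn|\sum U_j$ & strongly NP-hard [this paper]\\
 & $n^{\Omega(p\log n)}$ for fixed $p\ge3$, under ETH [this paper]\\ \hline
\end{tabular}
\end{center}
\caption{Our results and their nearest neighbors.}\label{fig:table}
\end{figure}

Figure~\ref{fig:table} places these results among earlier ones. Brucker and Kravchenko~\cite{BK} proved the weighted problem NP-hard for unbounded $p$. Their instances have no release times, and in that setting the unweighted problem is polynomial~\cite{BBKT}. Heeger and Molter~\cite{HM} showed that the non-preemptive problem is NP-hard, but polynomial for each fixed $p$. For fixed $p\ge3$, then, it is preemption that causes the difficulty. The preemptive case in which $p=m$ is a constant is equivalent to a unit-time open shop, and is polynomial~\cite{Bap03}. See \cite{Sga,MvB} for surveys.

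Our dynamic program builds on the idea, from \cite{Bap99,BCD}, of describing a subproblem by a bound on deadlines and a range of release times. The new ingredient is a substitute for the block structure. We show that some optimal schedule can be cut recursively into parts that share only $O(p\log n)$ time units, no matter how many machines there are. The lower bound shows, conversely, that equal-length jobs can carry $\Theta(p\log n)$ independent numbers along the time axis. We were guided by an analogy with the hyperbolic plane, where logarithmic separators lead to tight $n^{\Theta(\log n)}$ bounds, as shown by Kisfaludi-Bak~\cite{Kis}. Our proofs use no geometry.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Terminology and notation.}
Jobs are numbered so that $d_1\le d_2\le\dots\le d_n$, and $[k]$ stands for $\{1,\dots,k\}$. We assume that $n\ge2$, $p_j\le p$ and $r_j+p_j\le d_j$. The interval $[r_j,d_j)$ is the \emph{window} of $j$. For an integer $t$, the interval $[t,t+1)$ is called \emph{unit} $t$, and we identify an interval with the set of its units. Logarithms are to base $2$. An arithmetic operation on input numbers counts as one step.

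A \emph{schedule} $S$ gives each job $j$ a set $S(j)$ of units, the units \emph{used} by $j$, subject to two conditions:
\begin{description}
\item{(sch1)} $S(j)\subseteq[r_j,d_j)$, and either $|S(j)|=p_j$ (job $j$ is \emph{completed}) or $S(j)=\emptyset$.
\item{(sch2)} Each unit is used by at most $m$ jobs.
\end{description}
For a set $J$ of jobs, the \emph{load} $\ell_J(t)$ is the number of jobs of $J$ that use $t$, and $w_S(J)$ is the total weight of the jobs of $J$ that $S$ completes.

Whether a given set of jobs can be completed is a maximum flow problem with integer capacities~\cite{Hor}. It can therefore be decided in polynomial time, and allowing preemptions at non-integer times does not change the answer.

We may assume that $m\le n$. A schedule uses at most $np$ units, and the units between two consecutive values among the $r_j$ and $d_j$ are interchangeable. So we can shorten each such stretch to at most $np$ units, after which all windows lie in $[0,T)$ for some $T\le 2n^2p$. Put $\lambda=1+\lfloor\log T\rfloor$.

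\paragraph{Jobs of length at most 2.}
For completeness we recall how a standard gadget solves this case. For each unit $t$ take $m$ vertices, the copies of $t$. For each job $j$ take an edge $j^1j^2$ of cost $w_j$. For each $t\in[r_j,d_j)$ take an edge $v_{jt}v'_{jt}$, join $v_{jt}$ to $j^1,\dots,j^{p_j}$, and join $v'_{jt}$ to all copies of $t$. These edges have cost $0$.

Consider matchings that cover all vertices $j^1,\dots,j^{p_j}$, $v_{jt}$ and $v'_{jt}$. If such a matching avoids $j^1j^2$, it matches $j^1,\dots,j^{p_j}$ to vertices $v_{jt}$ with distinct $t$, and each corresponding $v'_{jt}$ must take a copy of $t$. So the matching yields a schedule that loses weight equal to its cost, and every schedule arises in this way. A cheapest such matching can be found in polynomial time~\cite{Edm}.

\paragraph{Ordered schedules.}
Call $S$ \emph{ordered} if there are no jobs $j<i$ and units $u,t$ with
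\[
r_j\le u<t,\qquad u\in S(i)\setminus S(j),\qquad t\in S(j)\setminus S(i).
\]
If such jobs and units exist, we can give $u$ to $j$ and $t$ to $i$. Both jobs stay in their windows, since $\max\{r_i,r_j\}\le u<t<d_j\le d_i$. The total load of each unit is unchanged, and $\sum_j j\sum_{t\in S(j)}t$ increases. Hence some optimal schedule is ordered.

For the rest of this section fix an ordered schedule $S$. For integers $0\le k\le n$ and $0\le x\le T$, let
\[
U_k=\bigcup_{i>k}S(i),\qquad Q(k,x)=\{j\le k: r_j\le x\}.
\]
Thus $\emptyset=U_n\subseteq U_{n-1}\subseteq\dots\subseteq U_0$. On one machine, no job of $Q(k,x)$ runs after a unit $u\ge x$ of $U_k$. On any number of machines, $2p$ such units have nearly the same effect.

\begin{lemma}\label{lem:barrier}
If $[x,y)$ contains at least $2p$ units of $U_k$, then the jobs of $Q(k,x)$ together use fewer than $2p$ units $t\ge y$.
\end{lemma}

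\begin{proof}
Choose $2p$ units $u\in U_k\cap[x,y)$, and for each of them a job $i(u)>k$ that uses it. Suppose that $j\in Q(k,x)$ uses a unit $t\ge y$. Then $j$ uses at most $p-1$ of the chosen units, so it misses at least $p+1$ of them. Since $S$ is ordered, $t\in S(i(u))$ for every missed $u$. On the other hand, each set $S(i(u))$ has at most $p-1$ units $t\ge y$. Counting the pairs $(u,t)$ shows that there are at most $2p(p-1)/(p+1)<2p$ such units $t$.
\end{proof}

\paragraph{Cuts.}
Lemma~\ref{lem:barrier} says nothing about the jobs released inside $[x,y)$. To deal with them, we let the dividing release time vary with the deadline. A \emph{staircase} is a union of at most $\lambda$ sets of the form $Q(k,x)$. A pair $(L,z)$, where $L$ is a staircase and $z\in\{0,\dots,T\}$, is a \emph{$k$-cut} if:
\begin{description}
\item{(c1)} $r_j\le z$ for all $j\in[k]\cap L$.
\item{(c2)} For all $j\in[k]\setminus L$, fewer than $4p$ units of $U_j$ lie in $[r_j,z)$.
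\item{(c3)} There are at most $7p\lambda$ \emph{crossing} units. A unit $t$ is crossing if $t\ge z$ and a job of $[k]\cap L$ uses it, or if $t<z$ and a job of $[k]\setminus L$ uses it.
\end{description}
A $k$-cut is also a $k'$-cut for each $k'<k$. The pairs $(\emptyset,0)$ and $([n],T)$ are $n$-cuts.

\begin{lemma}\label{lem:cut}
If $[x,y)\subseteq[0,T)$ contains at least $2p$ units of $U_k$, then there is a $k$-cut $(L,z)$ with $x\le z<y$ and $Q(k,x)\subseteq L\subseteq[k]$.
\end{lemma}

\begin{proof}
We use induction on $y-x$ to prove a stronger statement, in which $\lambda$ is replaced by $1+\lfloor\log(y-x)\rfloor$ both in the definition of a staircase and in (c3).

Suppose first that $[x,y)$ contains fewer than $4p$ units of $U_0$. Take $L=Q(k,x)$ and $z=x$. Then (c1) holds. The jobs of $[k]\setminus L$ are released after $z$, so they satisfy (c2) and create no crossing units. The jobs of $L$ use fewer than $4p$ units in $[x,y)$ and, by Lemma~\ref{lem:barrier}, fewer than $2p$ units after it. This gives (c3).

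Otherwise, let $k'\le k$ be the largest index such that $[x,y)$ contains at least $4p$ units of $U_{k'}$. Split $[x,y)$ into two intervals, each with at least $2p$ of these units, and let $[x',y')$ be the shorter one. By induction there is a $k'$-cut $(L',z)$ for $[x',y')$. Put $L=L'\cup Q(k,x)$. As $y'-x'\le(y-x)/2$, we can afford this one additional set, and $7p$ additional crossing units.

Since $Q(k',x)\subseteq Q(k',x')\subseteq L'$, a job $j\le k'$ is in $L$ exactly when it is in $L'$. So only the jobs $j$ with $k'<j\le k$ remain to be checked, and we may assume that $k'<k$. Such a job is in $L$ exactly when $r_j\le x$, which gives (c1). If it is not in $L$, then $[r_j,z)\subseteq[x,y)$, and (c2) follows from the maximality of $k'$.

A crossing unit created by one of these jobs either lies in $U_{k'}\cap[x,y)$, or is a unit $t\ge y$ used by a job of $Q(k,x)$. There are fewer than $5p$ units of the first kind, because $U_{k'}=U_{k'+1}\cup S(k'+1)$ and $|U_{k'+1}\cap[x,y)|<4p$. There are fewer than $2p$ of the second kind, by Lemma~\ref{lem:barrier}.
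\end{proof}

\section{An $n^{O(p\log n)}$-Time Algorithm}

If $p>n$, we can afford to test all $2^n$ sets of jobs by maximum flow. So assume that $p\le n$. Then $T\le2n^3$ and $\lambda=O(\log n)$.

A subproblem consists of a set of jobs and of the number of machines available to them in each unit. We allow only the following sets and functions, whose definitions do not refer to any schedule.
\begin{itemize}
\item A \emph{band} is a set $[k]\cap(L_2\setminus L_1)$, where $0\le k\le n$ and $L_1,L_2$ are staircases.
\item A \emph{profile} is a function $g:\{0,\dots,T-1\}\to\{0,\dots,m\}$ that equals $m$ inside some interval (possibly empty) and $0$ outside it, except on at most $21p\lambda$ units.
\end{itemize}
The set $[n]$ is a band, and so is every singleton $\{k\}=Q(k,T)\setminus Q(k-1,T)$.

\medskip\noindent
\emph{Values $F(J,g)$.} Let $J$ be a band and $g$ a profile. We set $F(\emptyset,g)=0$. We set $F(\{k\},g)=w_k$ if $g$ is positive on at least $p_k$ units of $[r_k,d_k)$, and $F(\{k\},g)=0$ otherwise. For $|J|\ge2$,
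\[
F(J,g)=\max\,\{F(J_1,g_1)+F(J_2,g_2)\},
\]
where the maximum is over all partitions of $J$ into two nonempty bands $J_1,J_2$ and all profiles $g_1,g_2$ with $g_1+g_2\le g$. At least one such partition exists, since we can split off the highest-numbered job of $J$.

\paragraph{Algorithm \textsc{DP}.}
List all bands and profiles, and compute the values $F(J,g)$ in order of increasing $|J|$, recording the choices that attain the maxima. Then start from $F([n],m)$, where $m$ denotes the constant profile, and follow the recorded choices down to singletons. For each pair $(\{k\},g)$ so reached, run $k$ in $p_k$ units of its window on which $g$ is positive, provided there are that many.

\begin{theorem}\label{thm:alg}
For integer data and jobs of length at most $p$, a preemptive schedule of maximum weighted throughput on any number of identical machines can be computed in time $n^{O(p\log n)}$.
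\end{theorem}

\begin{proof}
There are at most $(n+1)\,((n+1)(T+1))^{2\lambda}$ bands and at most $(T+1)^2\,(T(m+1)+1)^{21p\lambda}$ profiles. Both bounds are $n^{O(p\log n)}$, and the running time of Algorithm \textsc{DP} is polynomial in them.

For correctness, fix an optimal ordered schedule $S$. A \emph{frame} consists of an index $k$ and two $k$-cuts $(L_1,z_1)$, $(L_2,z_2)$ of $S$ such that
\begin{description}
\item{(f1)} $z_1\le z_2$ and $[k]\cap L_1\subseteq L_2$,
\item{(f2)} $[z_1,z_2)$ contains at most $7p$ units of $U_k$.
\end{description}
With a frame we associate the band $J=[k]\cap(L_2\setminus L_1)$ and the function
\[
g(t)=\begin{cases}
\ell_J(t)+\bigl(m-\ell_{[n]}(t)\bigr)&\text{if } t\in[z_1,z_2),\\
\ell_J(t)&\text{otherwise.}
\end{cases}
\]
In words, $J$ receives the machines that it occupies in $S$, together with those that are idle during $[z_1,z_2)$. We make two claims.
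\begin{description}
\item{Claim 1:} For every band $J$ and profile $g$, the recorded choices give a schedule of jobs from $J$ with weight $F(J,g)$ and load at most $g$.
\item{Claim 2:} If $J$ and $g$ are associated with a frame, then $g$ is a profile and $F(J,g)\ge w_S(J)$.
\end{description}
The index $n$ and the cuts $(\emptyset,0)$, $([n],T)$ form a frame with $J=[n]$ and $g\equiv m$, so the claims imply the theorem.

Claim 1 follows by induction on $|J|$, because $J_1$ and $J_2$ are disjoint and $g_1+g_2\le g$.

Turning to Claim 2, we first check that $g$ is a profile. If $t\in[z_1,z_2)$ and $g(t)\ne m$, then some job outside $J$ uses $t$. That job is either larger than $k$, or in $[k]\cap L_1$, or in $[k]\setminus L_2$. Accordingly, $t$ is in $U_k$, or is crossing for the first cut, or is crossing for the second. If $t\notin[z_1,z_2)$ and $g(t)\ne0$, then a job of $J$ uses $t$. So $t$ is crossing for the first cut if $t<z_1$, and for the second if $t\ge z_2$. In total there are at most $7p+14p\lambda\le21p\lambda$ exceptional units.

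By its definition, $F(J,g)$ is non-decreasing in $g$. Hence
\begin{equation}\label{eq:super}
F(J,g)\ \ge\ F(J_1,g_1)+F(J_2,g_2)
\end{equation}
whenever the band $J$ is the disjoint union of bands $J_1,J_2$ and the profiles satisfy $g_1+g_2\le g$, even if one of the bands is empty.

We now prove $F(J,g)\ge w_S(J)$ by induction on $k$ and, for fixed $k$, on $z_2-z_1$. For $k=0$ we have $J=\emptyset$. For $k\ge1$ there are two cases.

Suppose that $[z_1,z_2)$ contains at most $6p$ units of $U_k$. Then it contains at most $7p$ units of $U_{k-1}$, so the same two cuts form a frame with index $k-1$. If $k\notin J$, this frame has the same $J$ and $g$, and we are done. If $k\in J$, its band is $J\setminus\{k\}$ and its function is $g-\ell_{\{k\}}$. The function $\ell_{\{k\}}$ is a profile and $F(\{k\},\ell_{\{k\}})=w_S(\{k\})$, so the claim follows from \eqref{eq:super} and induction.

Otherwise $[z_1,z_2)$ contains units $u_1<\dots<u_{6p+1}$ of $U_k$. Apply Lemma~\ref{lem:cut} to the interval $[u_2,u_{2p+2})$. We obtain a $k$-cut $(L,z)$ with
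\[
z_1<u_2\le z<u_{2p+2}<z_2 \qquad\text{and}\qquad Q(k,u_2)\subseteq L\subseteq[k].
\]
By (c1) for the first cut, $[k]\cap L_1\subseteq Q(k,z_1)\subseteq L$. If $j\in L$, then $r_j\le z$, so $[r_j,z_2)$ contains the $4p$ units $u_{2p+2},\dots,u_{6p+1}$ of $U_k\subseteq U_j$. By (c2) for the second cut, $j\in L_2$. Thus $L\subseteq L_2$.

It follows that $(L_1,z_1),(L,z)$ and $(L,z),(L_2,z_2)$ form two frames with index $k$ and shorter intervals. Their bands partition $J$, and their functions add up to $g$. Again the claim follows from \eqref{eq:super} and induction.
\end{proof}

\section{A Matching Lower Bound}

In this section $p\ge3$, and all jobs have length $p$ and weight $1$.

We reduce from linear equations in $0$-$1$ variables. Let $A$ be a nonzero integer matrix with rows $1,\dots,q$ and columns $0,1,2,\dots$. We call $A$ \emph{balanced} if each column sums to zero. A \emph{solution} of $A$ is a $0$-$1$ vector $x$ with $x_0=1$ and $Ax=0$. Let $M=\sum_{h,i}|A_{hi}|$. Any system of integer linear equations in $0$-$1$ variables can be brought into this form: move the constants into column $0$, and append the negated sum of all rows. The new row at most doubles $M$.

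Given a balanced $A$, put
\[
D=pM,\qquad m=8(q+1)D,\qquad H=2q+M+2,\qquad \Pi=pH+1.
\]
We build the time axis as a sequence of units, by repeated insertions, and number the units $0,\dots,T-1$ only at the end. A window is specified by its first and last unit, and it contains everything that is eventually inserted between them. Every unit $t$ gets a \emph{price} $\pi(t)$. Prices guide the construction and the proof, but they are not part of the instance.

\paragraph{Switches.}
A \emph{switch} consists of $p+2$ consecutive units
\[
a,\ \ a',\ \ \text{$p-2$ \emph{core} units},\ \ b',\ \ b .
\]
We call $a,b$ its \emph{outer ports} and $a',b'$ its \emph{inner ports}. Its first $p$ units form its \emph{left window} and its last $p$ units its \emph{right window}. Nothing is ever inserted inside a switch.

Column $i$, with $\sum_h|A_{hi}|=2s$, is represented by a \emph{chain} of $2s$ consecutive switches, each assigned to a row. Row $h$ gets $A_{hi}$ of the first $s$ switches if $A_{hi}>0$, and $|A_{hi}|$ of the last $s$ if $A_{hi}<0$. This is possible because $A$ is balanced. Initially the axis is the concatenation of all chains, so there are $M$ switches. If the $\nu$-th switch of a chain is assigned to row $h$, its ports have these prices:
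\[
\begin{array}{c|cccc}
 &\pi(a)&\pi(a')&\pi(b')&\pi(b)\\ \hline
\nu\le s&2q+\nu&2h&2h-1&2q+\nu+1\\
\nu>s&2q+2s-\nu+2&2h-1&2h&2q+2s-\nu+1
\end{array}
\]
All these prices are below $H$, and $\pi(a)+\pi(a')=\pi(b')+\pi(b)$. Each core unit gets the price $(\Pi-\pi(a)-\pi(a'))/(p-2)$, which exceeds $H$. Both windows of the switch then have total price $\Pi$.

For each switch we create $m/2+1$ \emph{left jobs} with the left window and $m/2$ \emph{right jobs} with the right window. As an exception, each switch of column $0$ gets only $m/2-1$ right jobs. These are the \emph{switch jobs}.

\paragraph{Rails.}
We partition the ports into \emph{rails}. All units of a rail have the same price, which we call the price of the rail.
\begin{itemize}
\item For each $c\le2q$, the inner ports of price $c$, if there are any, form a \emph{row rail}.
\item The first and the last unit of a chain form a \emph{return rail}. Its price is $2q+1$.
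\item The port $b$ of a switch and the port $a$ of the next switch in the same chain form a \emph{link rail}. Its price is at least $2q+2$.
\end{itemize}
The \emph{span} of a rail runs from its first to its last port. No rail has two ports in one switch. Return rails have pairwise disjoint spans, and so do link rails. In particular, rails of equal price have disjoint spans.

A unit is \emph{cheap} for a rail if it lies in the span and its price is lower than that of the rail. The span of a link rail contains no ports other than its two ends. Hence outer ports, like core units, are never cheap.

We process the rails in order of non-decreasing price. To a rail $R$ of price $c$ we add new units of price $c$, called \emph{posts}, inside its span. A \emph{segment} of $R$ runs from one unit of $R$ to the next, both included.
\begin{description}
\item{(r1)} Insert a post directly before and directly after each switch, wherever that position is inside the span. Now the interior of each segment either lies within one switch or meets no switch. In the first case the segment has at most $2\le p-1$ cheap units.
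\item{(r2)} In each segment of the second kind, insert a post after every $(p-1)$-th cheap unit. Now every segment has at most $p-1$ cheap units.
\item{(r3)} Insert new units of price $c-\frac12$, called \emph{pads}, until every segment has exactly $p-1$ cheap units. This can be done outside the switches, because the two ends of a segment never lie in the same switch. Pads belong to no rail.
\end{description}
Every unit inserted into this span later will have price above $c$. So the following holds in the final instance:
\begin{description}
\item{(seg)} Each segment of a rail of price $c$ has exactly $p-1$ units of price below $c$. Its two ends have price $c$, and all its other units have price above $c$.
\end{description}
For each segment we create $2D$ \emph{rail jobs} whose window is that segment.

We also describe a \emph{reference assignment} of jobs to units. In every switch it runs $m/2$ left and $m/2$ right jobs. (It is therefore not a schedule, since each switch of column $0$ is one right job short.) In every segment, all $2D$ rail jobs use the $p-1$ cheap units. In addition, $D$ of them use the left end and the other $D$ use the right end.

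Let $\mu(t)$ be the resulting load of unit $t$. It is a multiple of $p$, and it equals $m$ on core units. Any other unit lies in the spans of at most $2q+2$ rails, and each of them contributes at most $2D$. Thus $\mu(t)\le m/2+(2q+2)\cdot2D=m$. An outer port has load exactly $m/2+D$. An inner port is cheap for the return rail of its chain, so its load is at least $m/2+2D$.

\paragraph{Buffers.}
It remains to fill the unused capacity. Next to each post, pad and outer port $t$ we insert a \emph{buffer} of $p$ units of price $H$. It goes directly after $t$ if $t$ is a port $b$, and directly before $t$ otherwise. If $t$ is an outer port and $t'$ is the adjacent inner port, put $\beta_2=m-\mu(t')$. If $t$ is a post or a pad, put $\beta_2=0$. Then let
\[
\beta_1=m-\mu(t)-\beta_2,\qquad \beta_0=m-\frac{(p-1)\beta_1+(p-2)\beta_2}{p}.
\]
By the properties of $\mu$, the numbers $\beta_1,\beta_2$ are non-negative multiples of $p$ with sum at most $m$. Hence $\beta_0$ is a non-negative integer. For $e=0,1,2$ we create $\beta_e$ \emph{filler jobs}. Their window consists of the buffer and the $e$ nearest units on the side of $t$.

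In the reference assignment such a job uses those $e$ units and $p-e$ units of the buffer. The total demand on the buffer is $p\beta_0+(p-1)\beta_1+(p-2)\beta_2=pm$. We deal it out cyclically, job after job, over the $p$ buffer units, as in McNaughton's rule~\cite{McN}. Then no job gets a unit twice, and every buffer unit has load $m$.

This completes the instance, which has $m$ machines. Rail jobs and filler jobs are called \emph{auxiliary}. The reference assignment runs all auxiliary jobs and puts load exactly $m$ on every unit. It therefore runs $n^*=mT/p$ jobs.

\begin{lemma}\label{lem:red}
Some schedule completes at least $n^*$ jobs if and only if $A$ has a solution. The numbers $n$, $m$ and $T$ are $O((pqM)^2\exp(6q/p))$, with an absolute constant. The instance can be built in time polynomial in this bound and the size of $A$.
\end{lemma}

\begin{proof}
We start with the size. Suppose that, just before a rail is processed, its span has $u$ units and meets $\sigma$ switches. Step (r1) inserts at most $2\sigma$ posts and leaves at most $3\sigma$ segments. Step (r2) inserts at most $u/(p-1)$ posts. Of the pieces into which it divides a segment, only the last needs pads, so (r3) inserts at most $3\sigma(p-1)$ units. In total at most $u/(p-1)+3p\sigma$ units are inserted.

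Group the rails into at most $2q+2$ rounds: one for each row rail, one for all return rails and one for all link rails. Within a round the spans are disjoint and the numbers $\sigma$ add up to at most $2M$. So a round takes an axis of length $T'$ to one of length at most $(1+\frac1{p-1})T'+6pM$. The initial length is $(p+2)M\le6pM$, and the buffers multiply the length by at most $p+1$. Therefore
\[
T\le(p+1)\cdot6pM(2q+3)\cdot\exp\Bigl(\frac{2q+2}{p-1}\Bigr)=O\bigl(p^2qM\exp(6q/p)\bigr).
\]
The bounds follow, since $m=O(pqM)$ and $n\le mT/p+M$.

If a switch runs $m/2+\xi$ left jobs and $m/2-\xi$ right jobs, we say that it has \emph{value} $\xi$. We then say that its ports $a,a'$ have \emph{excess} $\xi$, and that its ports $b',b$ have excess $-\xi$. The excess of a port is the change in its load from switch jobs, compared with the reference assignment. Posts have excess $0$. Consider the condition
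\begin{description}
\item{(bal)} On every rail the excesses add up to zero.
\end{description}
On the link rails, (bal) says that all switches in the chain of column $i$ have a common value $x_i$. The condition for the return rails then holds too. The row rail of price $2h$ consists of the ports $a'$ of the switches of row $h$ with $\nu\le s$, and of the ports $b'$ of those with $\nu>s$. Its total excess is thus $\sum_iA_{hi}x_i$. The rail of price $2h-1$ has the opposite total. So (bal) holds if and only if each chain has a common value $x_i$ and $Ax=0$. (A zero column has no switches, and its variable can be chosen freely.)

\smallskip
$(\Leftarrow)$ Let $x$ be a solution. Start from the reference assignment, and give every switch of column $i$ the value $x_i$. Enough switch jobs are available, because $x_i\in\{0,1\}$ and $x_0=1$.

Let $t_1<\dots<t_v$ be the units of a rail, and let $f_\alpha$ be the total excess of $t_1,\dots,t_\alpha$. Then $f_0=0$, $f_v=0$ by (bal), and $|f_\alpha|\le M\le D$. In the segment from $t_\alpha$ to $t_{\alpha+1}$, let $D-f_\alpha$ rail jobs use the left end and $D+f_\alpha$ the right end. This changes the load of $t_\alpha$ by $f_{\alpha-1}-f_\alpha$, which cancels its excess, and it changes no load outside the rail. After doing this for all rails we have a schedule in which every unit has load $m$. It completes $n^*$ jobs.

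\smallskip
$(\Rightarrow)$ This direction is a complementary slackness argument. Let $S$ complete at least $n^*$ jobs. Then it completes exactly $n^*$, and every unit has load $m$. Define the \emph{gain} of a completed job as $\Pi$ minus the total price of the units it uses. A job that is not completed has gain $0$. The total gain in $S$ is
\[
n^*\Pi-m\sum_t\pi(t),
\]
and the reference assignment has the same total gain.

A switch job always has gain $0$. In the reference assignment, every auxiliary job uses $p$ units of minimum total price in its window, and that total is at most $pH<\Pi$. So there each auxiliary job has the largest gain it can have, and this gain is positive. As the two totals agree, $S$ must complete every auxiliary job, on units of minimum total price. By (seg), each rail job then uses the cheap units of its segment and exactly one end. Each filler job uses all units of its window that lie outside its buffer.

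In particular, no auxiliary job uses a core unit. Every switch has a core unit, since $p\ge3$, and that unit has load $m$. So exactly $m$ jobs of each switch are completed, and the switch has a value $\xi$. The numbers of available jobs force $\xi\in\{0,1\}$, and $\xi=1$ in column $0$.

Now consider the total load on the units of a rail $R$. Each rail job of $R$ contributes exactly $1$, both in $S$ and in the reference assignment. Every other auxiliary job uses the same units of $R$ in both. The total load is $m|R|$ in both, so the excesses on $R$ add up to zero. Thus (bal) holds, and the values of the switches give a solution of $A$.
\end{proof}

We use ETH in the following form, which is equivalent to the usual one by the sparsification lemma~\cite{IPZ}: there is a $\delta>0$ such that 3-SAT with $N$ clauses cannot be solved in time $O(2^{\delta N})$.

\begin{theorem}\label{thm:hard}
The following hold for $(P|r_j;p_j{=}p;\pmtn|\sum U_j)$ with integer data, where the number of machines is part of the input.
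\begin{description}
\item{(a)} If $p$ is part of the input, the decision version is strongly NP-complete.
\item{(b)} Under ETH, there is an absolute constant $\varepsilon>0$ such that for no fixed $p\ge3$ can the problem be solved in time $O(n^{\varepsilon p\log n})$.
\item{(c)} If the problem is polynomial for some fixed $p\ge3$, then $\mathrm{FPT}=\mathrm{W[1]}$.
\end{description}
\end{theorem}

\begin{proof}
Take a 3-SAT formula with $N$ clauses, and write each literal as $x$ or $1-x$. For a clause with literals $l_1,l_2,l_3$, introduce two new $0$-$1$ variables $y,y'$ and the expression
\[
E=l_1+l_2+l_3+y+y'-3.
\]
The formula is satisfiable if and only if all these expressions can be made zero.

For an integer $B\ge1$, divide the expressions into $\lceil N/B\rceil$ groups of size at most $B$. Replace each group $E_0,E_1,\dots$ by the single equation $\sum_\alpha4^\alpha E_\alpha=0$. This equation forces every $E_\alpha$ to vanish: the first nonzero one would be divisible by $4$, whereas $|E_\alpha|\le3$. We obtain a balanced matrix with $q\le N/B+2$ and $M=O(N4^B)$.

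For (a), apply Lemma~\ref{lem:red} with $B=1$ and $p=N+2$. The instance and all its numbers have size polynomial in $N$. Membership in NP follows from the flow test of Section~\ref{sec:prelim}.

For (b), fix $p\ge3$ and take $B=\lceil\sqrt{N/p}\,\rceil$. By Lemma~\ref{lem:red},
\[
\log n=O\bigl(B+q/p+\log(pN)\bigr)=O\bigl(\sqrt{N/p}+\log(pN)\bigr).
\]
So there is an absolute constant $C$ such that $\log n\le C\sqrt{N/p}$ once $N$ is large enough in terms of $p$. The reduction takes time $2^{o(N)}$, and
\[
n^{\varepsilon p\log n}=2^{\varepsilon p\log^2n}\le2^{\varepsilon C^2N}.
\]
For $\varepsilon=\delta/(2C^2)$, an algorithm with this running time would contradict ETH.

For (c), we use the fact that deciding whether a graph has a clique of size $\kappa$ is W[1]-hard with parameter $\kappa$~\cite{DF}. Number the vertices $1,2,\dots$. Take a variable $x^i_u$ for each $i\le\kappa$ and each vertex $u$. Take a variable $y^{ij}_{uv}$ for all $i<j\le\kappa$ and each ordered pair $(u,v)$ of adjacent vertices. A clique of size $\kappa$ exists if and only if the equations
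\[
\sum_ux^i_u=1,\qquad \sum_{u,v}y^{ij}_{uv}=1,\qquad
\sum_{u,v}u\,y^{ij}_{uv}=\sum_uu\,x^i_u,\qquad
\sum_{u,v}v\,y^{ij}_{uv}=\sum_vv\,x^j_v
\]
have a $0$-$1$ solution. Here $q=O(\kappa^2)$, and $M$ is polynomial in the size of the graph. For fixed $p$, Lemma~\ref{lem:red} gives an instance whose size is $2^{O(\kappa^2)}$ times a polynomial. A polynomial-time algorithm for it would make the clique problem fixed-parameter tractable.
\end{proof}

\section{Final Remarks}

Under ETH, Theorems~\ref{thm:alg} and~\ref{thm:hard} determine the exponent of the running time up to a constant factor. We have not tried to optimize that factor, and Algorithm \textsc{DP} is not meant for practical use. It also needs quasi-polynomial space. We do not know whether the same time bound can be reached in polynomial space.

Our reduction stores numbers as loads, so it needs many machines, and it says nothing about the case of constant $m$. The algorithm, for its part, relies on the machines being identical: the exchange that produces an ordered schedule moves equal amounts of work between two time units. It is natural to ask whether Lemma~\ref{lem:barrier} has a counterpart for machines of different speeds.

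\end{document}
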